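\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\BL}{\textup{BL}}
\newcommand{\TV}{\textup{TV}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Choice Mobility as Equicontinuity at Infinity\\ in Evolutionary Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give one short proof of both of Anderson's approximation theorems for mean dynamics on a compact metric strategy set. These concern approximations whose initial states and reference measures converge weakly. Such approximations are accurate on bounded time intervals and, if choice-mobile, in the long-time limit as well. We observe that choice mobility is equicontinuity at time $\infty$, so that both theorems follow from the Arzel\`a--Ascoli theorem and a uniqueness step. The switch rates need only be continuous, and Lipschitz in the population state with respect to total variation. Under choice mobility, the proof also shows that the true trajectory has a limit and is approximated uniformly over all time. It does not give a convergence rate.
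\end{abstract}

\section{Introduction}

Evolutionary dynamics describe a large population whose members revise their strategies in response to payoffs \cite{sandholm}. When there is a continuum of strategies, the state of the population is a probability measure. The replicator, Brown--von Neumann--Nash, and pairwise comparison dynamics have all been developed in this setting \cite{or01,hor,cheung}. To simulate such a model, one keeps finitely many strategies and hopes that the resulting trajectory stays near the true one.

For the replicator dynamics, approximation results were obtained by Oechssler and Riedel \cite{or02}; see also Mendoza-Palacios and Hern\'andez-Lerma \cite{mphl}. The work closest to ours is that of Anderson \cite{anderson}, who treats general mean dynamics with bounded Lipschitz switch rates. Theorem~1 there gives convergence on bounded time intervals. Its proof divides the error into inflows, outflows, and initial states, splits each flow into three terms, tracks the Lipschitz constants of each term, and applies Gr\"onwall's inequality. A second argument then gives Theorem~2 there, which reaches the long-time limit under a condition called \emph{choice mobility}.

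In this paper, we prove both theorems at once, without estimating the approximation error. We regard $\infty$ as a point of the time axis. Bounded switch rates make the approximations equicontinuous at finite times, and choice mobility makes them equicontinuous at $\infty$. They therefore have uniform limit points, and uniqueness identifies each of these with the true trajectory.

The tools are classical. Compactness followed by uniqueness is a standard route to continuous dependence for differential equations \cite[Chapter~II]{hartman}. Fournier and M\'el\'eard \cite[Theorem~5.3]{fm} use it for measure-valued population models, and uniqueness in total variation is familiar from \cite{or01,cheung,fm}. The use of Arzel\`a--Ascoli on $[0,\infty]$ underlies the compactness criterion found in Corduneanu \cite{corduneanu}, and the resulting interchange of limits is of Moore--Osgood type. Uniform-in-time approximation has been studied under other hypotheses by Schuh and Souttar \cite{ss} and by Glynn and Zheng \cite{gz}. What we add is the recognition that choice mobility fits this scheme, and the consequences listed below.

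\subsection{Contributions}
All results assume a compact metric strategy set, continuous switch rates that are Lipschitz in the state with respect to total variation, and weakly convergent data.
\begin{enumerate}
\item We prove Theorems~1 and~2 of \cite{anderson} by a single argument, which needs no Lipschitz condition in the strategies.
\item We show that, under a weak form of choice mobility, the true trajectory converges and is approximated uniformly on $[0,\infty)$. When each approximation has a long-time limit, this weak form is also necessary for uniform approximation.
\item We check that the same proof covers time-varying reference measures and the replicator dynamics.
\item We give an example in which choice mobility fails but its weak form holds.
\end{enumerate}
The appendix contains the proofs. They use no result from \cite{anderson}.

\section{Infinite-Strategy Evolutionary Games}

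Let $(S,d_S)$ be a compact metric space of strategies. We write $\P(S)$ for its Borel probability measures, $C(S)$ for its continuous real functions, and $\langle g,\eta\rangle=\int_S g\,d\eta$. The total variation distance is
\[
\|\eta-\eta'\|_\TV=\sup\{|\langle g,\eta-\eta'\rangle| : g\in C(S),\ \|g\|_\infty\le1\}\le 2 .
\]
Restricting this supremum to $1$-Lipschitz $g$ defines the smaller distance $d_\BL(\eta,\eta')$. The space $(\P(S),d_\BL)$ is compact, and convergence in it is weak convergence \cite[Theorem~II.6.4]{parthasarathy}, \cite[Theorem~8.3.2]{bogachev}. Limits and continuity in $\P(S)$ always refer to this topology.

A game $F\colon\P(S)\to C(S)$ and a nonnegative revision protocol $\varphi$ determine the rate
\[
k_\eta(s,s')=\varphi(s,s',\eta,F(\eta))
\]
of switching from $s$ to $s'$ when the state is $\eta$. Our rates will be bounded and continuous. Given a reference measure $\lambda\in\P(S)$, the \emph{mean dynamics} are
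\begin{equation}\label{eq:edm}
\dot\mu(t)(B)=\int_S\int_B k_{\mu(t)}(s,s')\,d\lambda(s')\,d\mu(t)(s)-\int_B\int_S k_{\mu(t)}(s,s')\,d\lambda(s')\,d\mu(t)(s)
\end{equation}
for Borel sets $B\subseteq S$. A switch from $s$ to $s'$ changes a test function $g\in C(S)$ by $g(s')-g(s)$, so we define
\begin{equation}\label{eq:V}
V_g(\eta,\lambda)=\int_S\int_S \big(g(s')-g(s)\big)\,k_\eta(s,s')\,d\lambda(s')\,d\eta(s).
\end{equation}
Integrating $g$ against \eqref{eq:edm} gives $\frac{d}{dt}\langle g,\mu(t)\rangle=V_g(\mu(t),\lambda)$. This derivative is bounded, and hence
\begin{equation}\label{eq:weak}
\langle g,\mu(t)\rangle=\langle g,\mu(0)\rangle+\int_0^t V_g(\mu(\tau),\lambda)\,d\tau
\qquad\text{for all } g\in C(S),\ t\ge 0 .
\end{equation}
We call any continuous curve $\mu\colon[0,\infty)\to\P(S)$ satisfying \eqref{eq:weak} a \emph{solution} with reference measure $\lambda$. This includes the Fr\'echet differentiable solutions of \cite{anderson}. As in that paper, the solutions to be compared are given.

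\section{Finite-Strategy Approximations}

\subsection{Formulation}

Throughout, $\mu$ and $\mu_n$, $n\in\N$, are solutions with reference measures $\lambda$ and $\lambda_n$, respectively. The reference measures do not depend on time, except in Section~\ref{sec:moving}. We say that \emph{the data converge} if $\lambda_n\to\lambda$ and $\mu_n(0)\to\mu(0)$.

The case of practical interest is that of a measure $\lambda_n$ carried by $n$ points $s_1,\dots,s_n$, which may depend on $n$. Let $x_n(t)$ lie in the probability simplex of $\mathbb{R}^n$, and put $\mu_n(t)=\sum_i (x_n(t))_i\delta_{s_i}$. For such curves, \eqref{eq:edm} is the system
\begin{equation}\label{eq:ode}
(\dot x_n)_i=\lambda_n(\{s_i\})\sum_{j=1}^n k_{\mu_n}(s_j,s_i)(x_n)_j-(x_n)_i\sum_{j=1}^n k_{\mu_n}(s_i,s_j)\lambda_n(\{s_j\}),
\end{equation}
which is the finite approximation of \cite{anderson}. Our theorems do not require finite support.

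\subsection{Finite-Time Analysis}

We impose the following regularity on the rates.

\begin{assumption}\label{ass}
Both of the following hold:
\begin{enumerate}
\item \textbf{Continuous.} The map $(s,s',\eta)\mapsto k_\eta(s,s')$ is continuous on the compact space $S\times S\times\P(S)$. We denote its maximum by $M$.
\item \textbf{Lipschitz in total variation.} There is $L\ge0$ such that $\|k_\eta-k_{\eta'}\|_\infty\le L\|\eta-\eta'\|_\TV$ for all $\eta,\eta'\in\P(S)$.
\end{enumerate}
\end{assumption}

In \cite[Assumption~1]{anderson}, the rates are bounded and are Lipschitz in $s$, $s'$, and $\eta$, with uniform constants and with the metric $d_\BL$ on $\P(S)$. Such rates are jointly continuous, and they satisfy the second condition because $d_\BL\le\|\cdot\|_\TV$. The next statement therefore contains \cite[Theorem~1]{anderson}.

\begin{theorem}\label{thm:finite}
If Assumption~\ref{ass} holds and the data converge, then
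\[
\lim_{n\to\infty}\sup_{t\in[0,T]}d_\BL(\mu_n(t),\mu(t))=0\qquad\text{for every } T\in(0,\infty).
\]
\end{theorem}

\begin{remark}
The theorems of \cite{anderson} are qualitative, as ours are. However, the proof given there yields an explicit error bound, exponential in $T$, under its stronger assumption. Our proof yields no such bound.
\end{remark}

\subsection{Long-Time Analysis and Convergence to Equilibria}

Anderson \cite[Definition~1]{anderson} calls trajectories $x_n$ with limits $\overline x_n=\lim_{t\to\infty}x_n(t)$ \emph{choice-mobile} if
\[
\lim_{t\to\infty}\sup_{n\in\N}\|x_n(t)-\overline x_n\|_1=0,
\]
and speaks of \emph{choice paralysis} otherwise. We need only the analogous condition in $d_\BL$.

\begin{definition}
The solutions $\mu_n$ are \emph{weakly choice-mobile} if each has a limit $\mu_n(\infty)=\lim_{t\to\infty}\mu_n(t)$ and
\begin{equation}\label{eq:mobile}
\lim_{t\to\infty}\sup_{n\in\N}d_\BL(\mu_n(t),\mu_n(\infty))=0.
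\end{equation}
\end{definition}

Condition \eqref{eq:mobile} is exactly the statement that the maps $\mu_n\colon[0,\infty]\to\P(S)$ are equicontinuous at the point $\infty$. It allows us to take $T=\infty$ in Theorem~\ref{thm:finite}.

\begin{theorem}\label{thm:long}
If Assumption~\ref{ass} holds, the data converge, and the $\mu_n$ are weakly choice-mobile, then $\mu(\infty)=\lim_{t\to\infty}\mu(t)$ exists and
\[
\lim_{n\to\infty}\sup_{t\in[0,\infty]}d_\BL(\mu_n(t),\mu(t))=0.
\]
In particular, $\mu_n(\infty)\to\mu(\infty)$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:long} contains \cite[Theorem~2]{anderson}. Indeed, let the solutions $x_n$ of \eqref{eq:ode} be choice-mobile, and put $\overline\mu_n=\sum_i(\overline x_n)_i\delta_{s_i}$. Since $d_\BL(\mu_n(t),\overline\mu_n)\le\|x_n(t)-\overline x_n\|_1$, condition \eqref{eq:mobile} holds with $\mu_n(\infty)=\overline\mu_n$. Hence
\[
\lim_{t\to\infty}\lim_{n\to\infty}d_\BL(\overline\mu_n,\mu(t))=\lim_{t\to\infty}d_\BL(\mu(\infty),\mu(t))=0,
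\]
which is the first conclusion of that theorem. Its other two conclusions say that if either of $\lim_{n}\overline\mu_n$ and $\lim_{t}\mu(t)$ exists, then so does the other, and they agree. Theorem~\ref{thm:long} shows that both always exist and agree.
\end{remark}

For approximations that have long-time limits, condition \eqref{eq:mobile} is also necessary for uniform accuracy.

\begin{proposition}\label{prop:converse}
If every $\mu_n(\infty)$ exists and $\sup_{t\ge0}d_\BL(\mu_n(t),\mu(t))\to0$, then the $\mu_n$ are weakly choice-mobile.
\end{proposition}

\subsection{Time-Varying Reference Measures}\label{sec:moving}

We now allow $\lambda(\tau)$ in place of $\lambda$ in \eqref{eq:weak}. The first case below is stated in \cite[Remarks~3 and~7]{anderson}, with the proof omitted. The second includes the replicator dynamics, for which $k_\eta(s,s')=\max\{0,F(\eta)(s')-F(\eta)(s)\}$.

\begin{proposition}\label{prop:moving}
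Theorems~\ref{thm:finite} and~\ref{thm:long} remain true if the hypothesis that fixed measures $\lambda_n$ converge to a fixed $\lambda$ is replaced by either of the following:
\begin{enumerate}
\item $\lambda_n(\cdot)$ and $\lambda(\cdot)$ are continuous curves in $\P(S)$, and $\lambda_n(t)\to\lambda(t)$ for every $t\ge0$;
\item $\lambda_n(t)=\mu_n(t)$ and $\lambda(t)=\mu(t)$ for every $t\ge0$.
\end{enumerate}
\end{proposition}

\section{Example}

We show that approximations can be accurate uniformly in time even under choice paralysis. Take $S=[0,1]$ and $F(\eta)(s)=s$, with the Smith rates $k_\eta(s,s')=\max\{0,s'-s\}$. These satisfy Assumption~\ref{ass} and also \cite[Assumption~1]{anderson}. Let $\lambda=\mu(0)$ be Lebesgue measure, and let $\lambda_n=\mu_n(0)$ be uniform on the points $s_i=i/n$, $1\le i\le n$. The data then converge.

Put $m_n(t)=\int_S(1-s)\,d\mu_n(t)(s)$. For each grid point $s$, comparing a Riemann sum with its integral gives $\int_S\max\{0,s'-s\}^2d\lambda_n(s')\ge(1-s)^3/3$. Thus \eqref{eq:weak} with $g(s)=1-s$ and Jensen's inequality give $\dot m_n\le-m_n^3/3$. It follows that
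\[
d_\BL(\mu_n(t),\delta_1)\le m_n(t)\le\sqrt{3/(2t)}\qquad\text{for all } n\in\N,\ t>0 .
\]
So \eqref{eq:mobile} holds with $\mu_n(\infty)=\delta_1$, and Theorem~\ref{thm:long} applies.

On the other hand, $\overline x_n=(0,\dots,0,1)$, and \eqref{eq:ode} gives $(\dot x_n)_n=m_n/n\le1/n$. Hence $(x_n(t))_n\le(1+t)/n$, and $\sup_n\|x_n(t)-\overline x_n\|_1=2$ at every time $t$. The trajectories are therefore not choice-mobile.

\section*{Appendix: Proofs}

Besides the compactness of $\P(S)$, we use two textbook facts.
\begin{itemize}
\item If $\eta_n\to\eta$ and $\lambda_n\to\lambda$ in $\P(S)$, then $\eta_n\otimes\lambda_n\to\eta\otimes\lambda$ weakly \cite[Theorem~2.8]{billingsley}.
\item (Arzel\`a--Ascoli.) If a sequence of maps between two compact metric spaces is equicontinuous at every point, then a subsequence converges uniformly to a continuous map \cite[Theorem~47.1]{munkres}.
\end{itemize}

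\begin{proof}[Proof of Theorems~\ref{thm:finite} and~\ref{thm:long}]
Let $I=[0,T]$ for Theorem~\ref{thm:finite}, and let $I=[0,\infty]$ for Theorem~\ref{thm:long}. In both cases $I$ is compact and metrizable.

\smallskip
\emph{a) Limit points exist.}
Since $|V_g|\le2M\|g\|_\infty$, equation \eqref{eq:weak} gives $d_\BL(\mu_n(t),\mu_n(r))\le2M|t-r|$ for finite $t$ and $r$. So the $\mu_n$ are equicontinuous at every finite time. Equicontinuity at $\infty$, when needed, is \eqref{eq:mobile}. By Arzel\`a--Ascoli, every subsequence of $(\mu_n)$ has a further subsequence converging uniformly on $I$ to a continuous curve $\nu$, and $\nu(0)=\mu(0)$.

\smallskip
\emph{b) They solve the equation.}
If $\eta_n\to\eta$, then $k_{\eta_n}\to k_\eta$ uniformly, because $k$ is continuous on a compact space. Also $\eta_n\otimes\lambda_n\to\eta\otimes\lambda$, so $V_g(\eta_n,\lambda_n)\to V_g(\eta,\lambda)$. Apply this with $\eta_n=\mu_n(\tau)$ along the subsequence. By bounded convergence, $\nu$ satisfies \eqref{eq:weak} with reference measure $\lambda$ at every finite $t\in I$.

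\smallskip
\emph{c) They equal $\mu$.}
Let $\|g\|_\infty\le1$. Replacing first $k_\eta$ by $k_{\eta'}$ and then $d\eta$ by $d\eta'$ in \eqref{eq:V} shows that
\begin{equation}\label{eq:lip}
|V_g(\eta,\lambda)-V_g(\eta',\lambda)|\le(2L+2M)\,\|\eta-\eta'\|_\TV .
\end{equation}
Fix $h>0$ with $(2L+2M)h\le\frac12$. Suppose that $\nu(r)=\mu(r)$, and let $D\le2$ be the supremum of $\|\nu(t)-\mu(t)\|_\TV$ over $t\in I\cap[r,r+h]$. Subtracting the equations \eqref{eq:weak} for $\nu$ and $\mu$ and using \eqref{eq:lip} gives $D\le D/2$, so $D=0$. Taking $r=0,h,2h,\dots$ shows that $\nu=\mu$ at all finite times in $I$. If $\infty\in I$, then the continuity of $\nu$ shows that $\mu(\infty)$ exists and equals $\nu(\infty)$.

\smallskip
Every subsequence of $(\mu_n)$ thus has a further subsequence converging to $\mu$ uniformly on $I$. Hence the whole sequence does so.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
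Given $\epsilon>0$, choose $N$ such that $d_\BL(\mu_n(t),\mu_N(t))\le\epsilon$ for all $n\ge N$ and all finite $t$. The same bound holds at $t=\infty$. Therefore
\[
\sup_{n\in\N} d_\BL(\mu_n(t),\mu_n(\infty))\le2\epsilon+\max_{n\le N}d_\BL(\mu_n(t),\mu_n(\infty)),
\]
and the maximum tends to $0$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moving}]
Step a) makes no use of the convergence or the constancy of the reference measures. In the first case, steps b) and c) apply with $\lambda_n(\tau)$ and $\lambda(\tau)$ at each time $\tau$, since the constant in \eqref{eq:lip} does not depend on $\lambda$. In the second case, step b) shows that $\nu$ satisfies \eqref{eq:weak} with integrand $V_g(\nu(\tau),\nu(\tau))$. One further replacement of a measure in \eqref{eq:V} gives $|V_g(\eta,\eta)-V_g(\eta',\eta')|\le(2L+4M)\|\eta-\eta'\|_\TV$ for $\|g\|_\infty\le1$, and step c) applies with this constant.
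\end{proof}

\end{document}
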